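# LANDSCAPE EQUIVALENCE WITHOUT GRADIENTS: A SHORT PROOF FOR MULTI-STATE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A discrete objective with finitely many states per variable can be relaxed by replacing each variable with a probability vector and adding a strictly concave regularizer. The landscape equivalence theorem behind the LEMON solver says that, under a bound on the regularizer's slope, the local minima of this relaxation are precisely the assignments that no single reassignment improves, and that all are strict. Its original proof passes from the edges at a vertex to a full neighborhood by a first-order expansion with a remainder estimate. We give a shorter proof based on comparing three collinear points. It uses no gradient, norm estimate, or remainder term, and the endpoint of the slope range needs no separate treatment. It proves the full theorem, also covers regularizers that are not differentiable at the vertices, and gives the sharp slope threshold in a few more lines.

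## 1 INTRODUCTION

**Discrete optimization.** In graph coloring, max-$k$-cut, and number partitioning, a solution gives each object one of several labels. Local search stops at a *one-flip local minimum*, where relabeling a single object cannot lower the cost. A continuous formulation is *landscape equivalent* to the discrete problem if it has these local minima and no others.

**Problem-specific results.** For maximum clique, Bomze (1997) regularized the program of Motzkin & Straus (1965) so that its local maxima correspond to maximal cliques. Hungerford & Rinaldi (2017) extended this to a class of twice continuously differentiable regularizers, using second-order optimality conditions. Alkhouri et al. (2025) obtained a correspondence for maximal independent sets. Banerjee et al. (2026) proved landscape equivalence for binary Ising energies, with twice differentiable regularizers and a strict slope bound.

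**Continuous relaxations.** Concavity along edge directions is a classical way to place minima at the vertices of a polytope (Tardella, 1990). Hager & Hungerford (2014) give local optimality conditions on polyhedra in terms of first and second derivatives along edges.

The closest work is the LEMON paper (Anonymous, 2027), whose Theorem 4.1 establishes landscape equivalence for any number of states and any order of interaction. Its proof rests on a vertex criterion (their Lemma A.4), with separate arguments for negative, zero, and positive edge derivatives. The positive case carries most of the work. A displacement from the vertex is decomposed into edge directions, its $\ell_1$ norm is computed from the coefficients, the gradient term is bounded below by a multiple of that norm, and the Taylor remainder is absorbed. Quoting the standard first-order sufficient condition instead would only move this estimate into the citation.

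**Our approach.** We avoid the estimate by using a *three-point rule*: if a point lies strictly between two others that differ in a single probability vector, then one of those two has lower objective value. At a one-flip local minimum, the rule shows that a step of half an edge leads uphill. This step has fixed length, so by continuity it also leads uphill from every nearby point. By the rule again, a step in the opposite direction leads downhill. Finitely many such steps reach the vertex.

The ingredients have precedents. Shifting mass between two coordinates until one vanishes is familiar from the Motzkin–Straus theorem and from pipage rounding (Ageev & Sviridenko, 2004). Fixing a step and perturbing its base point is the usual way to prove semicontinuity of directional derivatives of convex functions (Rockafellar, 1970, Section 24). Our two brief arguments that exclude unwanted minima are essentially those of Anonymous (2027). What changes is the main step, the proof that discrete local minima survive. No outside result is used in the proofs.

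**Contributions.**

- We prove the full landscape equivalence theorem, including strictness, without multivariable differentiation. The only derivative that appears is the edge slope named in the hypothesis (Section 4 and Appendix A).
- We replace continuous differentiability near the simplex with continuity on the simplex. The resulting class includes regularizers with no first-order expansion at any vertex (Sections 3 and 4).
- We recover the sharp slope condition and the preservation of global minimizers from the same argument (Section 4 and Appendix A).

## 2 MULTI-STATE OPTIMIZATION

**Max-$k$-cut.** Given a graph with edge weights $w_{ij}$, one chooses labels $s_i\in\{1,\dots,k\}$ to minimize $\sum_{\{i,j\}}w_{ij}\mathbb 1\{s_i=s_j\}$. With unit weights, this sum counts the conflicts of a coloring.

**General formulation.** Write $[m]=\{1,\dots,m\}$ and fix integers $m_1,\dots,m_n\geqslant2$. An *assignment* is an element $\boldsymbol s$ of $\mathbb H=\prod_{i=1}^n[m_i]$, and an *energy* is any function $\mathcal E:\mathbb H\to\mathbb R$. This includes every sum of interaction terms, of any order.

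## 3 CONTINUOUS RELAXATION

We recall the construction of Anonymous (2027), with a weaker regularity requirement on the regularizer.

**Local optimality.** A *flip* at $\boldsymbol s$ is a pair $(i,b)$ with $i\in[n]$ and $b\in[m_i]\setminus\{s_i\}$. Let $\Delta_i^b(\boldsymbol s)$ be the change in $\mathcal E$ when $s_i$ is replaced by $b$. The flip is *improving* if $\Delta_i^b(\boldsymbol s)<0$.

**Definition 3.1 (One-flip local minimum).** The set $\mathrm{loc}_{\mathbb H}(\mathcal E)$ of *one-flip local minima* consists of the assignments with no improving flip.

**Simplex representation.** Let $\Sigma_i\subset\mathbb R^{m_i}$ be the probability simplex, with vertices $\boldsymbol e_a$, and let $\mathbb Q=\prod_i\Sigma_i$. We call $p_i$ the $i$th *block* of $p\in\mathbb Q$. The vertices of $\mathbb Q$ are the points $v_{\boldsymbol s}=(\boldsymbol e_{s_1},\dots,\boldsymbol e_{s_n})$.

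Write $\boldsymbol e_{ia}$ for the unit vector of coordinate $(i,a)$. Once $\boldsymbol s$ is fixed, each flip has an edge vector

$$d_{ib}=\boldsymbol e_{ib}-\boldsymbol e_{is_i},$$

and $v_{\boldsymbol s}+d_{ib}$ is the vertex of the flipped assignment.

**Continuous extension.** Sampling the labels independently from the blocks gives the expected energy

$$\mathcal E_{\mathbb Q}(p)=\sum_{\boldsymbol s\in\mathbb H}\mathcal E(\boldsymbol s)\prod_{i=1}^n p_{i,s_i}.$$

This polynomial is affine in each block, and $\mathcal E_{\mathbb Q}(v_{\boldsymbol s})=\mathcal E(\boldsymbol s)$.

**Attractor.** The regularizer has one term for each block.

**Definition 3.2 (Block attractor).** A *block attractor with slope* $\rho_i\in(0,\infty)$ is a continuous, strictly concave function $\alpha_i:\Sigma_i\to\mathbb R$ such that, for all distinct $a,b\in[m_i]$,

$$\alpha_i(\boldsymbol e_a)=0,\qquad \lim_{t\downarrow0}\frac{\alpha_i\big((1-t)\boldsymbol e_a+t\boldsymbol e_b\big)}{t}=\rho_i. \tag{1}$$

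The *admissible* block attractors of Anonymous (2027) must in addition be continuously differentiable and strictly concave on a neighborhood of $\Sigma_i$. All of them therefore satisfy Definition 3.2.

The relaxed Hamiltonian is the continuous function

$$\mathcal H(p)=\mathcal E_{\mathbb Q}(p)+\sum_{i=1}^n\alpha_i(p_i),\qquad p\in\mathbb Q.$$

It satisfies $\mathcal H(v_{\boldsymbol s})=\mathcal E(\boldsymbol s)$. Along an edge only one block moves, so for $0\leqslant t\leqslant 1$,

$$\mathcal H(v_{\boldsymbol s}+td_{ib})-\mathcal H(v_{\boldsymbol s})=t\,\Delta_i^b(\boldsymbol s)+\alpha_i\big((1-t)\boldsymbol e_{s_i}+t\boldsymbol e_b\big). \tag{2}$$

## 4 LANDSCAPE EQUIVALENCE

Let $\gamma(\mathcal E)$ be the least value of $-\Delta_i^b(\boldsymbol s)$ over all assignments and their improving flips, with $\gamma(\mathcal E)=+\infty$ if there are none. Write $\mathrm{loc}_{\mathbb Q}(\mathcal H)$ for the set of local minima of $\mathcal H$ relative to $\mathbb Q$. The following statement contains Theorem 4.1 of Anonymous (2027).

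**Theorem 4.1 (Landscape equivalence).** *If each $\alpha_i$ is a block attractor with slope $\rho_i\leqslant\gamma(\mathcal E)$, then*

$$\mathrm{loc}_{\mathbb Q}(\mathcal H)=\{v_{\boldsymbol s}:\boldsymbol s\in\mathrm{loc}_{\mathbb H}(\mathcal E)\}, \tag{3}$$

*and all of these local minima are strict.*

The difficulty is that one-flip optimality concerns one block at a time, while a continuous perturbation may move all blocks together. For example, the origin is a one-flip local minimum of $-xy$ on $\{0,1\}^2$, yet $-xy$ decreases along the diagonal of the square. The attractor raises the midpoint of every incident edge strictly above such a vertex. Lemma A.2 shows that these barriers alone make the vertex a strict local minimum. Appendix A gives the complete argument.

**Global optimality.** The proof that local minima are vertices does not involve the slope bound. Since $\mathcal H$ attains its minimum on the compact set $\mathbb Q$ and agrees with $\mathcal E$ at the vertices, it follows for arbitrary slopes that

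$$\operatorname*{arg\,min}_{\mathbb Q}\mathcal H=\{v_{\boldsymbol s}:\boldsymbol s\in\operatorname*{arg\,min}_{\mathbb H}\mathcal E\}.$$

**Sharp slope condition.** A barrier need not sit at the midpoint of its edge. Placing it near the vertex recovers Theorem 4.2 of Anonymous (2027), again under Definition 3.2. With $\min\emptyset=+\infty$, put

$$\Gamma(\mathcal E)=\min_{\boldsymbol s\notin\mathrm{loc}_{\mathbb H}(\mathcal E)}\ \max_{i,\ b\ne s_i}\big(-\Delta_i^b(\boldsymbol s)\big).$$

**Theorem 4.2 (Sharp slopes).** *For block attractors with arbitrary slopes, (3) holds if and only if every $\boldsymbol s\notin\mathrm{loc}_{\mathbb H}(\mathcal E)$ has a flip with $\Delta_i^b(\boldsymbol s)+\rho_i\leqslant0$. For a common slope $\rho$, this condition reads $\rho\leqslant\Gamma(\mathcal E)$.*

**Nonsmooth attractors.** For a variable with three states, consider

$$\alpha(q)=\frac\rho2\big(1-\|q\|_2^2\big)+(q_1q_2q_3)^{1/3}.$$

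The geometric mean is continuous and concave, and it vanishes on the edges. Hence $\alpha$ is strictly concave and equals $\rho t(1-t)$ along each edge, so it is a block attractor with slope $\rho$. However, $\alpha(1-2t,t,t)/t\to\infty$ as $t\downarrow0$. By symmetry, $\alpha$ has no first-order expansion at any vertex. The original proof needs such an expansion, whereas both theorems above apply.

## 5 CONCLUSION

Landscape equivalence follows from continuity and from concavity on line segments. Concavity rules out fractional minima, and the slope bound rules out vertices with an improving flip. Every remaining vertex is a strict local minimum because nearby points can be rounded to it, one entry at a time, with a strict decrease at each step.

# Appendix

## A LANDSCAPE PROOFS

### A.1 THE THREE-POINT RULE AND EDGE BARRIERS

**Lemma A.1 (Three-point rule).** *If $x,y\in\mathbb Q$ differ in exactly one block and $p$ lies strictly between them, then $\mathcal H(p)>\min\{\mathcal H(x),\mathcal H(y)\}$.*

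*Proof.* On the segment $[x,y]$, the extension $\mathcal E_{\mathbb Q}$ is affine, one attractor is strictly concave, and the others are constant. So $\mathcal H$ is strictly concave there. □

**Lemma A.2 (Edge barriers).** *Fix $\boldsymbol s\in\mathbb H$ and $\tau\in(0,1)$. If $\mathcal H(v_{\boldsymbol s}+\tau d_{ib})>\mathcal H(v_{\boldsymbol s})$ for every flip $(i,b)$, then $v_{\boldsymbol s}$ is a strict local minimum of $\mathcal H$.*

*Proof.* For $0<\varepsilon\leqslant1-\tau$, let $U=\{p\in\mathbb Q:p_{j,s_j}>1-\varepsilon\text{ for all }j\}$. Then $p+\tau d_{ib}\in\mathbb Q$ whenever $p\in U$. The neighborhood $U$ shrinks to $v_{\boldsymbol s}$ as $\varepsilon\downarrow0$, and there are finitely many flips. By continuity, we can therefore fix $\varepsilon$ so that

$$\mathcal H(p+\tau d_{ib})>\mathcal H(p)\qquad\text{for all }p\in U\text{ and all flips }(i,b). \tag{4}$$

Take $p\in U\setminus\{v_{\boldsymbol s}\}$ and a flip with $p_{i,b}>0$. Move this mass back to label $s_i$, obtaining $p'=p-p_{i,b}\,d_{ib}\in U$. The point $p$ lies strictly between $p'$ and $p+\tau d_{ib}$, so Lemma A.1 and (4) force $\mathcal H(p')<\mathcal H(p)$. Since $p'$ has one fewer nonzero entry than $p$, repeating the move reaches $v_{\boldsymbol s}$. Hence $\mathcal H(v_{\boldsymbol s})<\mathcal H(p)$. □

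### A.2 PROOFS OF THE THEOREMS

*Proof of **Theorem 4.1**.* Every point of $\mathbb Q$ is of one of three kinds.

*(i) A point $p$ that is not a vertex.* Some block has two positive entries $p_{i,a}$ and $p_{i,b}$. For all small $t>0$, both points $p\pm t(\boldsymbol e_{ib}-\boldsymbol e_{ia})$ lie in $\mathbb Q$, and by Lemma A.1 one has value below $\mathcal H(p)$. So $p$ is not a local minimum.

*(ii) A vertex $v_{\boldsymbol s}$ with an improving flip $(i,b)$.* Here $\Delta_i^b(\boldsymbol s)\leqslant-\gamma(\mathcal E)\leqslant-\rho_i$. By strict concavity, the quotient in (1) is strictly decreasing in $t$, so it is less than $\rho_i$. Then (2) gives

$$\mathcal H(v_{\boldsymbol s}+td_{ib})-\mathcal H(v_{\boldsymbol s})<t\big(\Delta_i^b(\boldsymbol s)+\rho_i\big)\leqslant0\qquad(0<t\leqslant1). \tag{5}$$

So $v_{\boldsymbol s}$ is not a local minimum.

*(iii) A vertex $v_{\boldsymbol s}$ with no improving flip.* Every flip has $\mathcal H(v_{\boldsymbol s}+d_{ib})\geqslant\mathcal H(v_{\boldsymbol s})$, so Lemma A.1 gives $\mathcal H(v_{\boldsymbol s}+\tfrac12d_{ib})>\mathcal H(v_{\boldsymbol s})$. By Lemma A.2, $v_{\boldsymbol s}$ is a strict local minimum. □

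*Proof of **Theorem 4.2**.* Parts (i) and (iii) hold for all slopes. Thus (3) holds exactly when no $v_{\boldsymbol s}$ with $\boldsymbol s\notin\mathrm{loc}_{\mathbb H}(\mathcal E)$ is a local minimum. Fix such an $\boldsymbol s$.

If some flip has $\Delta_i^b(\boldsymbol s)+\rho_i\leqslant0$, then (5) excludes $v_{\boldsymbol s}$. Otherwise, for each of the finitely many flips, the right side of (2) divided by $t$ tends to $\Delta_i^b(\boldsymbol s)+\rho_i>0$ as $t\downarrow0$. A single small $\tau$ then meets the hypothesis of Lemma A.2, and $v_{\boldsymbol s}$ is a local minimum.

For a common slope $\rho$, the condition says that $\max_{i,\,b\ne s_i}\big(-\Delta_i^b(\boldsymbol s)\big)\geqslant\rho$ for every $\boldsymbol s\notin\mathrm{loc}_{\mathbb H}(\mathcal E)$, which is $\rho\leqslant\Gamma(\mathcal E)$. □
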